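# Bandit Permutations in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much computation is needed to learn permutations of $n$ items online with optimal regret. Our main result is for bandit feedback, where only the total loss of the chosen permutation is seen. We obtain the optimal regret $\tilde{O}(n^{5/2}\sqrt T)$ in amortised time $\tilde O(n)$ per trial, which is essentially the time taken to write a permutation down. Earlier algorithms with this regret manipulate an $n^2\times n^2$ matrix on every trial. The same meta-algorithm gives regret $O(n^{3/2}\sqrt{T\ln n})$ in amortised time $O(n\ln n)$ with semi-bandit feedback, and regret $O(n\sqrt{T\ln n})$ in time $O(n^2)$ with full information. In all three settings, both the regret and the time are optimal up to logarithmic factors.

## 1 Introduction

Many repeated decisions are assignments: of jobs to machines, of users to channels, or of documents to positions on a page. In the standard model of this task we choose, on each of $T$ trials, an $n\times n$ permutation matrix $P_t$ and incur the loss
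$$\langle \ell_t,P_t\rangle=\sum_{i,j}\ell_{t,ij}P_{t,ij},$$
where the matrices $\ell_t\in[0,1]^{n\times n}$ are arbitrary. We then see all of $\ell_t$ (*full information*), the $n$ entries that we selected (*semi-bandit* feedback), or only their sum (*bandit* feedback).

Up to logarithmic factors, the optimal regrets in these settings are $n\sqrt T$, $n^{3/2}\sqrt T$ and $n^{5/2}\sqrt T$. The first is attained by PermELearn (Helmbold & Warmuth, 2009) and the second by mirror descent (Kale et al., 2010; Audibert et al., 2014). Both project onto the doubly stochastic matrices on every trial. The third is attained by ComBand (Cesa-Bianchi & Lugosi, 2012), which samples by approximating permanents (Jerrum et al., 2004) and pseudo-inverts an $n^2\times n^2$ matrix on every trial. CombEXP (Combes et al., 2015) avoids the permanents but keeps the pseudo-inverse. These costs have motivated faster algorithms with polynomially weaker regret bounds, for this and closely related problems (Ailon et al., 2014; Neu & Bartók, 2016). How much computation optimal regret actually requires has remained open.

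In this paper we answer this question with a meta-algorithm PERP (**PE**rmutations by **R**epair and **P**enalty). Its performance is as follows.

| Feedback | Regret | Our time per trial | Earlier time for near-optimal regret |
|---|---|---|---|
| Bandit | $\tilde O(n^{5/2}\sqrt T)$ | $\tilde O(n)$ | $\Omega(n^4)$ |
| Semi-bandit | $O(n^{3/2}\sqrt{T\ln n})$ | $O(n\ln n)$ | $\Omega(n^2)$ |
| Full information | $O(n\sqrt{T\ln n})$ | $O(n^2)$ | one matrix scaling |

Our first two times are amortised, and are sublinear in the dimension $n^2$. With full information our gain is only in lower-order factors, since matrix scaling can be done in almost linear time (M. Cohen et al., 2017; Chen et al., 2022).

The main difficulty is bandit exploration. To learn the loss of assigning $i$ to $j$ we must displace other items, and their losses are mixed into what we observe. Inverting a covariance matrix separates these contributions, but is too slow. Instead we attach to each pair $(i,j)$ two closed walks whose losses differ by the loss of $(i,j)$, up to a term depending only on $i$ and a term depending only on $j$. Such terms affect all permutations equally. We test many pairs at once with random signs, which gives an estimate with $O(n)$ non-zero entries on average. We prove an inequality on directed distances (Lemma C.5) which shows that enough of these tests fit underneath *any* doubly stochastic matrix with positive entries.

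The remaining work is done once per block of trials. We keep a raw matrix that need not be doubly stochastic, repair it before playing, and charge the repair to a penalty on the violated constraints. This charging, and the device of discarding loss estimates where the violation is large, are techniques of Pasteris et al. (2024), who use them to enforce statistical parity. The repair map is that of Altschuler et al. (2017). Appendix A covers other related work.

## 2 Notation

Throughout, $n\ge2$ and $[n]:=\{1,\dots,n\}$. We write $z_+:=\max\{z,0\}$, $\mathbb 1[\cdot]$ for an indicator, $I$ for the identity matrix and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The sets of $n\times n$ permutation matrices and doubly stochastic matrices are $\mathcal P$ and $\mathcal B$. The set of $n\times n$ matrices with positive entries and unit row sums is $\mathcal W$.

The notation $\tilde O$ hides powers of $\ln(nT)$. Time is measured in the real RAM model, where arithmetic, floors, $\exp$, $\ln$ and uniform random draws have unit cost.

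## 3 Fundamental Concepts

This section collects our graph terminology and the three algorithmic results that we use.

### 3.1 Rounding

**Fact 3.1** (randomised flow rounding; Kang & Payor, 2015). *Let $Y$ be a non-negative $n\times n$ matrix with integer row and column sums. In time $O(n^2)$ we can draw an integer matrix $A$ with the same row and column sums, such that $\mathbb E[A]=Y$ and $\lfloor Y_{ij}\rfloor\le A_{ij}\le\lceil Y_{ij}\rceil$ for all $i,j$.*

In particular, we can draw a permutation matrix with any given mean in $\mathcal B$.

**Fact 3.2** (Euler partition; Gabow, 1976). *A regular bipartite multigraph of even degree can be split into two regular multigraphs of half that degree, in time linear in its number of edges.*

Suppose that each side has $n$ vertices and the degree $\Lambda\ge 2$ is a power of two. Splitting recursively gives $\Lambda$ perfect matchings in time $O(n\Lambda\ln\Lambda)$. Keeping only a random half after each split takes time $O(n\Lambda)$, and gives one perfect matching that contains each edge with probability $1/\Lambda$.

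### 3.2 Circulations

Let $\mathcal E:=\{(i,j)\in[n]^2: i\ne j\}$ be the set of *arcs*. For non-negative $y\in\mathbb R^{\mathcal E}$, the *degree* of a vertex $v$ is $y(v):=\sum_{j\ne v}y_{vj}$. We call $y$ a *circulation* if $y(v)=\sum_{i\neq v}y_{iv}$ for all $v$. We identify a walk with the vector counting its traversals of each arc, so a closed walk (possibly empty) is a circulation.

For a circulation $y$, let $\Delta(y)$ be the matrix with off-diagonal entries $y_{ij}$ and diagonal entries $-y(v)$. Its row and column sums are zero.

### 3.3 Shortest Paths

Given positive *lengths* $\lambda\in\mathbb R^{\mathcal E}$, let $d_{ij}$ be the shortest-path distance from $i$ to $j$. The *roundtrip distance* $d^\circ_{ij}:=d_{ij}+d_{ji}$ is a metric.

**Fact 3.3** (Demetrescu & Italiano, 2004). *For an $n$-vertex directed graph with non-negative real lengths, there is a deterministic data structure that supports changing a length in amortised time $O(n^2\ln^3n)$. It reports any distance in constant time and any shortest path in time linear in its number of arcs.*

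## 4 Main Results

Our problem is a game between Learner and Nature. Before play starts, Nature secretly fixes $\ell_1,\dots,\ell_T\in[0,1]^{n\times n}$. Learner knows $n$ and $T$. Trial $t$ has two steps:

1. Learner outputs some $P_t\in\mathcal P$, as a list of $n$ indices.
2. Nature gives Learner feedback about $\ell_t$.

The *regret* is
$$R:=\max_{U\in\mathcal P}\ \mathbb E\Big[\sum_{t\in[T]}\langle\ell_t,P_t-U\rangle\Big].$$

### 4.1 Bandit Feedback

Here the feedback is the single number $\langle\ell_t,P_t\rangle$.

**Theorem 4.1.** *With bandit feedback, PERP has regret*
$$R\in O\big(n^{5/2}\sqrt T\,\ln(n)\ln^2(nT)\big).$$
*Its expected total running time is $\tilde O(nT)$.*

No algorithm can use less than $\Omega(nT)$ time, as it must write its output. For matching $\lfloor n/2\rfloor$ items to $n$ positions, the regret is at least of order $n^{5/2}\sqrt T$, up to logarithmic factors, for all large $T$ (A. Cohen et al., 2017; Ito et al., 2019a). That problem is the special case of ours in which the other rows have zero loss. So both bounds in Theorem 4.1 are optimal up to logarithmic factors. We note that the algorithm stores tables of size $\tilde O(n^4)$, and that we have not optimised constants or logarithms.

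### 4.2 Semi-Bandit Feedback and Full Information

**Theorem 4.2.** *With semi-bandit feedback, PERP has regret $O(n^{3/2}\sqrt{T\ln n})$ and total running time $O(nT\ln n)$.*

**Theorem 4.3.** *With full information and any $D\in[T]$, PERP has regret $O(n\sqrt{DT\ln n})$ and total running time $O(nT+n^2T/D)$. For $D=1$, every trial takes time $O(n^2)$.*

A standard change-of-measure argument shows that these results are tight.

**Theorem 4.4.** *Let $n\ge8$. Suppose that Learner inspects at most $S\geq 1$ loss entries in total, and inspects entries of $\ell_t$ only after choosing $P_t$. Then for some loss sequence*
$$R\in\Omega\big(\min\{nT,\ n^2T/\sqrt S\}\big).$$

Semi-bandit feedback has $S=nT$. An algorithm with running time $O(n^2T/D)$ has $S\in O(n^2T/D)$. Hence the regret in Theorem 4.2 (for $T\ge n$) and the whole trade-off in Theorem 4.3 (for $D\le n$) are optimal up to a factor $\sqrt{\ln n}$.

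## 5 The Meta-Algorithm

We now describe the part of PERP that is common to all three settings. Pseudocode is in Appendix B and the analysis is in Appendix C.

### 5.1 Definitions

The parameters are a block length $D\le T$, a learning rate $\eta>0$, a mixing weight $\gamma\in[0,1/2]$, a radius $\rho>0$ and a number of steps $k\ge1$. We assume that $D$ divides $T$. This can be arranged by appending zero losses, which at most doubles $T$.

PERP maintains a *raw matrix* $W\in\mathcal W$, whose entries are initially $1/n$. It changes only between blocks. From now on we consider a single block. Sums over $t$ range over this block, and expectations are conditional on all earlier blocks. Define the column sums and the *violation*:
$$c_j:=\sum_iW_{ij}\qquad;\qquad \beta:=\sum_j(c_j-1)_+.$$
For every $U\in\mathcal B$ we have
$$\sum_{i,j}\mathbb 1[c_j>1]\,(W_{ij}-U_{ij})=\beta. \tag{1}$$

### 5.2 The Construction of the Marginals

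We shrink the overfull columns and record what each row and column then lacks:
$$W'_{ij}:=\frac{W_{ij}}{\max\{1,c_j\}}\qquad;\qquad p_i:=1-\sum_jW'_{ij}\qquad;\qquad p'_j:=(1-c_j)_+ .$$
The *repaired matrix* is
$$X_{ij}:=(1-\gamma)\Big(W'_{ij}+\frac{p_ip'_j}{\beta}\Big)+\frac\gamma n ,$$
where $p_ip'_j/\beta$ is read as zero if $\beta=0$. We will see that $X\in\mathcal B$. During the block we play permutations whose mean is $X$, or very nearly so, and build an estimate $G\in\mathbb R^{n\times n}$ of the block's total loss matrix. Section 6 explains how.

### 5.3 The Update

For $b\in\mathbb R^n$, let $W^b\in\mathcal W$ be obtained by normalising the rows of the matrix with entries $W_{ij}\exp(-\eta G_{ij}-b_j)$. We interpret $b_j$ as a penalty on column $j$.

Start from $b^0:=0$. For $s=0,\dots,k-1$, let $f^s_j:=\rho$ if column $j$ of $W^{b^s}$ sums to more than one and $f^s_j:=-\rho$ otherwise, and set
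$$b^{s+1}:=b^s+\frac{2}{s+2}(f^s-b^s).$$
The new raw matrix is $W^+:=W^{b^k}$. This takes time $O(kn^2)$.

With bandit feedback only, we then *trim* the new matrix: while some column sums to more than $2$, we halve that column and renormalise the rows.

### 5.4 Results

For $U\in\mathcal P$ define the potential $\Psi_U(W):=-\sum_{i,j}U_{ij}\ln W_{ij}$. In each setting we will find a number $\xi$ such that, for every block and every $U\in\mathcal P$,
$$\mathbb E\Big[\Psi_U(W^+)-\Psi_U(W)+\eta\sum_t\langle\ell_t,P_t-U\rangle\Big]\le\eta D\xi. \tag{2}$$
The potential is non-negative and starts at $n\ln n$, and trimming only lowers it (Lemma C.3). Summing over the blocks therefore gives
$$R\le\frac{n\ln n}{\eta}+T\xi. \tag{3}$$

## 6 Reductions

We now specify, for each kind of feedback, how to play within a block and how to form $G$.

### 6.1 Full Information

Set $\gamma:=0$, $k:=1$, $\eta:=\sqrt{\ln(n)/(DT)}$ and $\rho:=\eta D$. We draw one permutation with mean $X$ and play it throughout the block. We take $G:=D\ell_t$ for a uniformly random trial $t$ of the block.

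### 6.2 Semi-Bandit Feedback

If $T<2n$ we play a fixed permutation, which already satisfies Theorem 4.2. Otherwise let $D$ be the power of two in $[n,2n)$. Set $\gamma:=0$, $k:=1$, $\eta:=\sqrt{\ln(n)/(DT)}$ and $\rho:=3\eta D$.

We round $DX$ to an integer matrix $A$ by Fact 3.1, split $A$ into $D$ permutations by Fact 3.2, and play these in uniformly random order. We take
$$G_{ij}:=\mathbb 1[c_j\le2]\sum_t\frac{\ell_{t,ij}P_{t,ij}}{X_{ij}}.$$

### 6.3 Bandit Feedback

If $T<144^2n^3$ we play a fixed permutation, whose regret is at most $nT\le144n^{5/2}\sqrt T$. Otherwise set
$$D:=n^3\quad;\quad\gamma:=2\sqrt{n^3/T}\quad;\quad\mu:=\gamma/n\quad;\quad\kappa:=1+\ln n,$$
$$K:=\lceil300\kappa\rceil\quad;\quad q:=K+\lceil\log_2(1/\mu)\rceil+2\quad;\quad h:=q+2 .$$
Let $\Lambda$ be the least of $1,2,4,\dots$ with $\Lambda\ge h(3+\ln(2n^2T\Lambda))$. Then $h\in O(\ln(nT))$ and $\Lambda\in O(\ln^2(nT))$. Finally set
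$$\eta:=\frac1{\Lambda\sqrt{n^3T}}\quad;\quad\rho:=2\eta Dnh\quad;\quad k:=n^2h^2 .$$

**The set-up.** At the start of the block we draw $M\in\mathcal P$ with mean $X$. For the duration of the block we relabel the columns of all matrices so that $M=I$. The off-diagonal entries of $X$ then form a circulation $x$. Its degrees are at most one, and $x_e\ge\mu$ for every arc $e$.

A *design* gives each arc $e$ a *rate* $r_e$ and two closed walks $C_e^+$ and $C_e^-$, subject to three conditions:

* **(D1)** There are walks $\Gamma_1,\dots,\Gamma_n$, each with at most $nh$ arcs, such that $C_e^+-C_e^-=\mathbf 1_e+\Gamma_i-\Gamma_j$ for every $e=(i,j)$. Here $\mathbf 1_e$ is the unit vector of $e$.
* **(D2)** All degrees of all the walks $C_e^\pm$ are at most $h$.
* **(D3)** We have $\mu\le r_e\le2x_e$ for all $e$, and $\sum_ex_e/r_e\le4n^2\ln n$.

The *usage* of the design is the circulation
$$u:=\tfrac12\sum_er_e(C_e^++C_e^-).$$
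In Appendix C.3 we construct designs, indexed by $a$, and positive weights $\omega_a$ summing to one, such that
$$y:=\sum_a\omega_au^a\le Kx \tag{4}$$
entrywise. Since $\Lambda\ge K$, the matrix $X-\Delta(y)/\Lambda$ lies in $\mathcal B$. We complete the set-up by drawing $Q\in\mathcal P$ with this mean. Its role is to cancel the effect of exploration on our marginals.

**A trial.** With probability $1/2$ we play $Q$ and set $\hat\ell_t:=0$. Otherwise we *explore*, as follows.

A *token* is a triple $\tau=(a,e,\sigma)$ with $\sigma\in\{+1,-1\}$. Its walk $C_\tau$ is the walk $C^\sigma_e$ of design $a$. We draw independent Poisson counts $\nu_\tau$ with means $\bar\nu_\tau:=\omega_ar^a_e/2$, and form
$$N:=\sum_\tau\nu_\tau C_\tau .$$
Note that $\mathbb E[N]=y$. We say that a circulation *fits* if its degrees are at most $\Lambda$. If $N$ does not fit we play $I$. If it fits, then $\Lambda I+\Delta(N)$ is the matrix of a $\Lambda$-regular bipartite multigraph, and we use Fact 3.2 to play a permutation with mean $I+\Delta(N)/\Lambda$.

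After observing the loss, we let $\hat\ell_t$ have zero diagonal and off-diagonal entries
$$\hat\ell_{t,e}:=4\Lambda\,\langle\ell_t,P_t\rangle\sum_{a,\sigma}\frac{\sigma\,\nu_{(a,e,\sigma)}}{r^a_e}.$$
Each trial uses fresh randomness. The estimate for the block is $G:=\sum_t\hat\ell_t$.

## A Additional Related Work

Koolen et al. (2010) extended PermELearn to other combinatorial classes. These algorithms also have small-loss bounds, which we do not provide. Follow-the-perturbed-leader replaces projection by an assignment solver (Kalai & Vempala, 2005; Neu & Bartók, 2016), but its standard bounds for permutations are about a factor $\sqrt n$ from optimal.

General algorithms for linear bandits give $\mathrm{poly}(n)\sqrt T$ regret for our problem (Abernethy et al., 2008; Hazan & Karnin, 2016; Ito et al., 2019b; Wei, 2026). We know of no earlier algorithm that combines such a regret with $o(n^2)$ time per trial. For paths in acyclic graphs, Maiti et al. (2025) use a sparse estimator that is unbiased up to a shift common to all actions.

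Several of our ingredients have precedents. Cesa-Bianchi et al. (2016) showed that bandit algorithms tolerate long delays at little cost, and our blocks exploit the same effect. Exact penalties replace constraints in Cutkosky & Orabona (2018) and, for transport polytopes, in Jambulapati et al. (2019). The iteration in Section 5.3 is the Frank–Wolfe method, analysed as in Jaggi (2013). Roundtrip distances were introduced for routing by Cowen & Wagner (1999). Lemma C.6 uses the random decomposition of Calinescu et al. (2001) and Fakcharoenphol et al. (2004). Lemma C.7 turns low stretch into low congestion as in Räcke (2008), with the step size of Garg & Könemann (2007).

## B Pseudocode

With bandit feedback, one block of PERP runs as follows.

1. Compute $X$ from $W$ as in Section 5.2.
2. Draw $M$ with mean $X$ and relabel the columns so that $M=I$.
3. Compute the designs, the weights $\omega_a$ and $y$ as in Appendix C.3.
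4. Draw $Q$ with mean $X-\Delta(y)/\Lambda$ and set $G\gets0$.
5. On each of the $D$ trials, toss a fair coin.
   * On heads, play $Q$.
   * On tails, draw the tokens and form $N$. Play a permutation with mean $I+\Delta(N)/\Lambda$ if $N$ fits, and $I$ otherwise. Add $\hat\ell_t$ to $G$.
6. Compute $W^+$ as in Section 5.3, trim it, undo the relabelling and store the result as $W$.

## C Analysis

This appendix derives Theorems 4.1–4.3 from a sequence of lemmas. The lemmas, and Theorem 4.4, are proved in Appendix D. We write
$$\varphi(z):=e^{-z}-1+z .$$

### C.1 Repair and Update

The first lemma says that the repair costs at most the violation, and does not shrink the entries of a column unless that column is overfull.

**Lemma C.1.** *We have $X\in\mathcal B$, and $X_{ij}\ge\gamma/n+(1-\gamma)W_{ij}/\max\{1,c_j\}$ for all $i,j$. For all $\ell\in[0,1]^{n\times n}$ we have*
$$\langle\ell,X\rangle\le\langle\ell,W\rangle+\beta+\gamma n .$$

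The next lemma lets us add row and column shifts to $G$ in the analysis. Learner does not need to know them.

**Lemma C.2.** *Let $H_{ij}=G_{ij}+\alpha_i+\alpha'_j$, where $\alpha,\alpha'\in\mathbb R^n$ and $\eta\|\alpha'\|_\infty\le\rho$. For all $U\in\mathcal P$ we have*
$$\Psi_U(W^+)-\Psi_U(W)\le\eta\langle H,U-W\rangle+\sum_{i,j}W_{ij}\varphi(\eta H_{ij})+\frac{8n\rho^2}{k}.$$

**Lemma C.3.** *For all $U\in\mathcal P$, each trimming step lowers $\Psi_U$ by at least $0.3$.*

Since $\Psi_U\ge0$, trimming terminates. So with bandit feedback every block starts with $c_j\le2$ for all $j$, and Lemma C.1 gives $W_{ij}\le4X_{ij}$.

### C.2 Full Information and Semi-Bandit Feedback

**Lemma C.4.** *Inequality (2) holds with $\xi=10\eta Dn$ in the setting of Section 6.1, and with $\xi=84\eta Dn$ in the setting of Section 6.2.*

In both cases (3) gives $R\in O(n\sqrt{DT\ln n})$. A block takes time $O(n^2+nD)$ in the first case and $O(n^2+nD\ln D)$ in the second, where $n\le D<2n$. This proves Theorems 4.2 and 4.3.

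### C.3 The Designs

We first build one design whose usage is short with respect to given lengths $\lambda\in[1,2^K/\mu]^{\mathcal E}$. Define
$$\psi_i:=\frac1{2n}\sum_{v\in[n]}(d_{vi}-d_{iv})\qquad;\qquad\tilde d_{ij}:=d_{ij}+\psi_i-\psi_j\qquad;\qquad r_e:=\mu+x_e\frac{\tilde d_e}{d^\circ_e}.$$
Every circulation has the same total length under $\tilde d$ as under $d$. The following lemma shows that, on average over the arcs, $\tilde d$ is nevertheless comparable to the roundtrip distance.

**Lemma C.5.** *We have $0<\tilde d_e\le d^\circ_e$ for all $e\in\mathcal E$, and*
$$\sum_{e\in\mathcal E}\frac{d^\circ_e}{\tilde d_e}\le4n^2\ln n .$$
*Consequently the rates satisfy (D3), and $\sum_er_ed^\circ_e\le3\langle\lambda,x\rangle$.*

We now choose the walks. Fix one shortest path for each ordered pair of vertices, and let $d_{\max}:=\max_ed^\circ_e$. Draw a uniformly random ordering of $[n]$ and an independent uniform $\theta\in[1,2]$. For $s=0,\dots,q$ let $\theta_s:=\theta2^{-s}d_{\max}$, and let $z_s(v)$ be the first vertex in the ordering whose roundtrip distance from $v$ is at most $\theta_s$.

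The vertex $z_0(v)$ is the same for all $v$. Since $d_{\max}\le2^{K+1}/\mu$ we have $\theta_q\le1$. Distinct vertices have roundtrip distance at least $2$, so $z_q(v)=v$. Let $\Gamma_v$ be the walk through $z_0(v),z_1(v),\dots,z_q(v)$ along the fixed shortest paths.

For an arc $e=(i,j)$, let $s(e)$ be the largest $s$ such that $z_{s'}(i)=z_{s'}(j)$ for all $s'\le s$, and let $z:=z_{s(e)}(i)$. Then:

* $C_e^+$ follows $\Gamma_i$ from level $s(e)$ to its end at $i$, crosses $e$, and takes the shortest path from $j$ to $z$.
* $C_e^-$ follows $\Gamma_j$ from level $s(e)$ to its end at $j$, and takes the same shortest path from $j$ to $z$.

We redraw the ordering and $\theta$ until the usage satisfies
$$\langle\lambda,u\rangle\le100\kappa\langle\lambda,x\rangle. \tag{5}$$

**Lemma C.6.** *This procedure produces a design. Given the data structure of Fact 3.3, it takes expected time $O(n^2h)$. The design can be stored in space $O(n^2h)$ so that any of its walks $C$ can be listed in time $O(h+\|C\|_1)$.*

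To obtain (4) we start from $y=0$ and repeat the following steps until the weights sum to one.

1. Set $\lambda_e:=2^{\lfloor y_e/x_e\rfloor}/x_e$ and build a design for these lengths. Let $u$ be its usage.
2. Give it the largest weight $\omega$ such that $\omega u\le x$ and the weights sum to at most one.
3. Add $\omega u$ to $y$.

**Lemma C.7.** *The lengths always lie in $[1,2^K/\mu]$. The procedure builds at most $n^2K+1$ designs, ends with (4), and takes expected time $\tilde O(n^4)$.*

### C.4 The Bandit Estimates

Let $\mathbb E'$ denote expectation conditional also on the set-up, that is, on $M$, the weighted designs and $Q$. Under this conditioning the trials of the block are independent.

**Lemma C.8.** *For each trial $t$ of the block we have $\mathbb E\langle\ell_t,P_t\rangle\le\langle\ell_t,X\rangle+n/T$. Moreover, there is a vector $\phi_t\in[-nh,nh]^n$, determined by $\ell_t$ and the set-up, such that for all $i,j$:*
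$$\big|\mathbb E'[\hat\ell_{t,ij}]-(\ell_{t,ij}-\ell_{t,ii}+\phi_{t,i}-\phi_{t,j})\big|\le1/T .$$

The estimates can be negative, so we need a bound on their exponential moments. Let $\epsilon:=4\Lambda n\eta=4/\sqrt{nT}$. For $e\in\mathcal E$ define
$$w_e:=\sum_a\frac{\omega_a}{r^a_e}\qquad;\qquad V_e:=9D\epsilon^2w_e ,$$
and let $V_{ii}:=0$.

**Lemma C.9.** *For all $i,j$ we have $V_{ij}\le1/2$ and*
$$\ln\mathbb E'\big[\exp\big(-\eta(G_{ij}-\mathbb E'[G_{ij}])\big)\big]\le V_{ij}.$$

Combining Lemmas C.1, C.2, C.8 and C.9 gives the block inequality.

**Lemma C.10.** *In the setting of Section 6.3, inequality (2) holds with*
$$\xi=\gamma n+3n/T+5000\,\eta\Lambda^2n^4\ln n .$$

### C.5 Regret Bound and Running Time

By (3) and Lemma C.10 we have
$$R\le5001\,\Lambda\ln(n)\,n^{5/2}\sqrt T+2n^{5/2}\sqrt T+3n .$$
As $\Lambda\in O(\ln^2(nT))$, this is the regret bound of Theorem 4.1. The next lemma completes the proof of that theorem.

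**Lemma C.11.** *In the setting of Section 6.3, the expected total running time is $\tilde O(nT)$.*

## D Proofs

The lemmas are proved in the order in which they were stated, followed by Theorem 4.4.

### D.1 Lemma C.1

Column $j$ of $W'$ sums to $\min\{c_j,1\}=1-p'_j$, and row $i$ sums to $1-p_i\le1$. Since $\sum_jc_j=n$, the entries of $W'$ sum to $n-\beta$. So $p$ and $p'$ are non-negative and each sums to $\beta$.

It follows that adding $p_ip'_j/\beta$ to each entry of $W'$ gives a doubly stochastic matrix, and adds total mass $\beta$. Hence $X\in\mathcal B$, and the entrywise bound holds by definition. Finally, $W'\le W$ gives $\langle\ell,X\rangle\le\langle\ell,W\rangle+\beta+\gamma n$. ∎

### D.2 Lemma C.2

Define
$$F(b):=\sum_i\ln\Big(\sum_jW_{ij}e^{-\eta G_{ij}-b_j}\Big)+\sum_jb_j .$$
Since $U$ has unit row and column sums,
$$\Psi_U(W^b)-\Psi_U(W)=\eta\langle G,U\rangle+F(b). \tag{6}$$
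We have $\partial_jF(b)=1-\sum_iW^b_{ij}$, so $f^s$ minimises $\langle\nabla F(b^s),\cdot\rangle$ over the box $[-\rho,\rho]^n$. The second derivative of $F$ in a direction $g$ is the sum, over the rows $i$, of the variance of $g_j$ when $j$ is drawn from row $i$ of $W^b$. It therefore lies in $[0,n\|g\|_\infty^2]$.

Let $F^*$ be the minimum of $F$ on the box, and let $\zeta_s:=F(b^s)-F^*$. By convexity, $\langle\nabla F(b^s),f^s-b^s\rangle\le-\zeta_s$. Since $\|f^s-b^s\|_\infty\le2\rho$, Taylor's theorem gives
$$\zeta_{s+1}\le\frac{s}{s+2}\,\zeta_s+\frac{8n\rho^2}{(s+2)^2}.$$
So $\zeta_1\le2n\rho^2$. Using $(s+1)(s+3)\le(s+2)^2$, induction gives $\zeta_s\le8n\rho^2/(s+2)$ for all $s\ge1$. The vector $\eta\alpha'$ lies in the box, so by (6)
$$\Psi_U(W^+)\le\Psi_U(W^{\eta\alpha'})+8n\rho^2/k .$$

Row shifts cancel on normalisation. Hence $W^{\eta\alpha'}$ is also the row normalisation of the matrix with entries $W_{ij}e^{-\eta H_{ij}}$. Using $\ln z\le z-1$ we obtain
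$$\Psi_U(W^{\eta\alpha'})-\Psi_U(W)=\eta\langle H,U\rangle+\sum_i\ln\sum_jW_{ij}e^{-\eta H_{ij}}\le\eta\langle H,U-W\rangle+\sum_{i,j}W_{ij}\varphi(\eta H_{ij}).$$
Adding the last two displays gives the result. ∎

### D.3 Lemma C.3

Suppose that we halve column $j$ of a matrix $Y\in\mathcal W$ with $\sum_iY_{ij}>2$. Row $i$ is then divided by $1-Y_{ij}/2$. So $\Psi_U$ changes by
$$\ln2+\sum_i\ln(1-Y_{ij}/2)\le\ln2-\tfrac12\sum_iY_{ij}<\ln2-1<-0.3 .$$
∎

### D.4 Lemma C.4

In both settings $\mathbb E[P_t]=X$ and $\gamma=0$. We use the bound $\varphi(z)\le z^2/2$, valid for $z\ge0$.

*Full information.* Take $H_{ij}:=G_{ij}+D\,\mathbb 1[c_j>1]$, which lies in $[0,2D]$. By (1) and Lemma C.1,
$$\mathbb E\langle H,W-U\rangle=\sum_t\langle\ell_t,W-U\rangle+D\beta\ge\sum_t\langle\ell_t,X-U\rangle .$$
The last two terms in Lemma C.2 total at most $2\eta^2D^2n+8\eta^2D^2n$, as required.

*Semi-bandit feedback.* Take $H_{ij}:=G_{ij}+3D\,\mathbb 1[c_j>1]\ge0$. We have $\mathbb E[G_{ij}]=\mathbb 1[c_j\le2]\sum_t\ell_{t,ij}$. If $c_j>2$ then $c_j\le2(c_j-1)$, so the discarded columns have total mass at most $2\beta$ in $W$. Discarding them can only lower the loss of $U$. Hence
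$$\mathbb E\langle H,W-U\rangle\ge\sum_t\langle\ell_t,W-U\rangle-2D\beta+3D\beta\ge\sum_t\langle\ell_t,X-U\rangle .$$

Next, $G_{ij}\le A_{ij}/X_{ij}$, where $A_{ij}\le DX_{ij}+1$ and $\mathbb E[A_{ij}]=DX_{ij}$. So $\mathbb E[G_{ij}^2]\le D^2+D/X_{ij}$. When $c_j\le2$ we have $W_{ij}\le2X_{ij}$, and otherwise $G_{ij}=0$. As $n\le D$, this gives
$$\sum_{i,j}W_{ij}\mathbb E[G_{ij}^2]\le nD^2+2n^2D\le3nD^2 .$$
Since $\varphi(\eta H_{ij})\le\eta^2(G_{ij}^2+9D^2)$, the last two terms in Lemma C.2 have total expectation at most $(3+9+72)\eta^2D^2n$. ∎

### D.5 Lemma C.5

Fix $i$. For $j\ne i$ and $v\in[n]$ define
$$g_{jv}:=(d_{vi}+d_{ij}-d_{vj})+(d_{ij}+d_{jv}-d_{iv}).$$
Both brackets are non-negative by the triangle inequality, and
$$\tilde d_{ij}=\frac1{2n}\sum_{v\in[n]}g_{jv}.$$
For $j,v\ne i$, expanding the definition gives
$$g_{jv}+g_{vj}=d^\circ_{ij}+d^\circ_{iv}. \tag{7}$$

For $j,v\neq i$, say that $j$ *beats* $v$ if $g_{jv}\ge d^\circ_{ij}$. Let $s_j$ be the number of vertices that $j$ beats, so that
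$$\tilde d_{ij}\ge\frac{s_j}{2n}\,d^\circ_{ij}.$$
By (7), every vertex beats itself, and of any two distinct vertices at least one beats the other. Hence any $m$ of the numbers $s_j$ sum to at least $m(m+1)/2$. So the $m$-th smallest of them is at least $(m+1)/2$. It follows that $\tilde d_{ij}>0$ and
$$\sum_{j\ne i}\frac{d^\circ_{ij}}{\tilde d_{ij}}\le2n\sum_{m=1}^{n-1}\frac2{m+1}\le4n\ln n .$$
Summing over $i$ gives the displayed inequality of the lemma.

Since $\tilde d_{ij}+\tilde d_{ji}=d^\circ_{ij}$, we have $\tilde d_e\le d^\circ_e$. So $\mu\le r_e\le\mu+x_e\le2x_e$. Also $x_e/r_e\le d^\circ_e/\tilde d_e$, which completes (D3).

Finally, $x$ is a circulation, so $\sum_ex_e\tilde d_e=\sum_ex_ed_e$. Using $\mu\le x_e$ and $d_e\le\lambda_e$, we get
$$\sum_er_ed^\circ_e=2\mu\sum_ed_e+\sum_ex_ed_e\le3\langle\lambda,x\rangle .$$
∎

### D.6 Lemma C.6

*The conditions.* For $e=(i,j)$, the walks $\Gamma_i$ and $\Gamma_j$ coincide up to level $s(e)$. So $C_e^+-C_e^-=\mathbf 1_e+\Gamma_i-\Gamma_j$. Each $\Gamma_v$ consists of $q$ simple paths, and so has at most $nh$ arcs. This gives (D1). Each $C_e^\pm$ consists of at most $q+1$ simple paths and at most one further arc, which gives (D2). Lemma C.5 gives (D3).

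*The length of the usage.* The path from $z_s(v)$ to $z_{s+1}(v)$ has length at most $\theta_s+\theta_{s+1}$. So the part of $\Gamma_v$ after level $s$ has length at most $3\theta_s$. The return path from $j$ has length at most $\theta_{s(e)}$. Hence
$$\tfrac12\langle\lambda,C_e^++C_e^-\rangle\le\tfrac12\lambda_e+8\cdot2^{-s(e)}d_{\max}. \tag{8}$$
We have $s(e)<q$, and $z_s(i)\ne z_s(j)$ for $s=s(e)+1$. So
$$2^{-s(e)}d_{\max}\le\sum_{s=1}^q2^{1-s}d_{\max}\,\mathbb 1[z_s(i)\ne z_s(j)] .$$

List the vertices as $v_1,\dots,v_n$ in non-decreasing order of $\min\{d^\circ_{vi},d^\circ_{vj}\}$. Let $J_m$ be the interval with endpoints $d^\circ_{v_mi}$ and $d^\circ_{v_mj}$. Its length is at most $d^\circ_{ij}$.

Suppose that $z_s(i)\ne z_s(j)$. Let $v_m$ be the first vertex in the random ordering that is within $\theta_s$ of $i$ or of $j$. It cannot be within $\theta_s$ of both, so $\theta_s\in J_m$. Also, $v_m$ precedes $v_1,\dots,v_{m-1}$ in the random ordering. For fixed $m$, this last event has probability $1/m$ and is independent of $\theta$.

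The variable $\theta_s$ is uniform on $[2^{-s}d_{\max},2^{1-s}d_{\max}]$, and these intervals overlap only at their endpoints. Therefore
$$\mathbb E\big[2^{-s(e)}d_{\max}\big]\le\sum_{m=1}^n\frac1m\sum_{s=1}^q2^{1-s}d_{\max}\,\mathbb P[\theta_s\in J_m]\le\sum_{m=1}^n\frac{2|J_m|}{m}\le2\kappa\,d^\circ_e .$$
By (8), the bound $r_e\le2x_e$ and Lemma C.5, a single draw satisfies
$$\mathbb E\langle\lambda,u\rangle\le(1+48\kappa)\langle\lambda,x\rangle\le50\kappa\langle\lambda,x\rangle .$$
By Markov's inequality, each draw satisfies (5) with probability at least $1/2$.

*The time.* The rates take time $O(n^2)$. The vertices $z_s(v)$ and the levels $s(e)$ take time $O(n^2h)$. Only $O(nh)$ distinct shortest paths are used, namely those from $z_s(v)$ to $z_{s+1}(v)$ and from $v$ to $z_s(v)$. We store these explicitly, in time and space $O(n^2h)$, which lets us list any walk as claimed.

To compute $u$, we first total the rate on each stored path, in time $O(h)$ per arc $e$. We then add each total along its path. So each draw takes time $O(n^2h)$, and the expected number of draws is at most two. ∎

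### D.7 Lemma C.7

Let $\Phi:=\sum_e2^{y_e/x_e}$, which is initially less than $n^2$. Consider an iteration that starts with $y\le Kx$. Its lengths lie in $[1,2^K/\mu]$, because $\mu\le x_e\le1$.

We have $\langle\lambda,x\rangle\le\Phi$ and $2^{y_e/x_e}/x_e\le2\lambda_e$. Since $\omega u\le x$, and $2^z\le1+z$ on $[0,1]$, inequality (5) shows that the iteration raises $\Phi$ by at most
$$\omega\sum_e2^{y_e/x_e}\frac{u_e}{x_e}\le2\omega\langle\lambda,u\rangle\le200\kappa\,\omega\,\Phi .$$
The weights sum to at most one. So after the iteration $\Phi\le n^2e^{200\kappa}\le e^{202\kappa}\le2^K$, and hence $y\le Kx$ still holds. By induction it holds throughout.

Each iteration except the last raises some ratio $y_e/x_e$ by exactly one. So there are at most $n^2K+1$ iterations, each taking expected time $O(n^2h)$ by Lemma C.6. Each length is set once and then changes at most $K$ times. By Fact 3.3, maintaining the shortest paths therefore takes total time $O(n^4K\ln^3n)$. ∎

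### D.8 Lemma C.8

Fix $M$ and the weighted designs. Write $\ell$ for $\ell_t$, and define $\bar\ell_{ij}:=\ell_{ij}-\ell_{ii}\in[-1,1]$ for $(i,j)\in\mathcal E$. For any circulation $C$ we have $\langle\ell,\Delta(C)\rangle=\langle\bar\ell,C\rangle$. So, given the token counts, the expected loss of an exploring trial is
$$g(N):=\langle\ell,I\rangle+\mathbb 1[N\text{ fits}]\,\frac{\langle\bar\ell,N\rangle}{\Lambda}\in[0,n].$$

*The circulation almost always fits.* By (D2), (4) and the bound $e^z-1\le2z$ on $[0,1]$, every vertex $v$ satisfies
$$\ln\mathbb E\big[e^{N(v)/h}\big]=\sum_\tau\bar\nu_\tau\big(e^{C_\tau(v)/h}-1\big)\le\frac{2y(v)}h\le\frac{2K}h\le2 .$$
Call $N$ *safe* if all its degrees are at most $\Lambda-h$. By Markov's inequality, a union bound and the choice of $\Lambda$, the probability that $N$ is not safe is at most
$$ne^{3-\Lambda/h}\le\delta:=\frac1{2nT\Lambda}.$$
If $N$ is safe, then $N+C_\tau$ fits for every token $\tau$.

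The Poisson probabilities satisfy $m\,\mathbb P[\nu_\tau=m]=\bar\nu_\tau\,\mathbb P[\nu_\tau=m-1]$. Hence, for any bounded function $f$,
$$\mathbb E[\nu_\tau f(N)]=\bar\nu_\tau\,\mathbb E[f(N+C_\tau)]. \tag{9}$$

*The loss.* By (9), and since $\|y\|_1\le Kn\le\Lambda n$,
$$\mathbb E[g(N)]=\langle\ell,I\rangle+\frac1\Lambda\sum_\tau\bar\nu_\tau\langle\bar\ell,C_\tau\rangle\,\mathbb P[N+C_\tau\text{ fits}]\le\Big\langle\ell,I+\frac{\Delta(y)}\Lambda\Big\rangle+\delta n .$$
The mean of $Q$ is $X-\Delta(y)/\Lambda$. So the expected loss of the trial is at most $\frac12\langle\ell,M+X\rangle+\delta n$. In the original column labels, $\ell$ does not depend on $M$ and $\mathbb E[M]=X$. Averaging over $M$ gives the first claim.

*The estimate.* Let $e=(i,j)$. We explore with probability $1/2$, so (9) gives
$$\mathbb E'[\hat\ell_{t,e}]=\Lambda\sum_a\omega_a\,\mathbb E\big[g(N+C_{(a,e,+1)})-g(N+C_{(a,e,-1)})\big].$$
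When $N$ is safe, (D1) shows that the difference inside the expectation equals
$$\frac{\langle\bar\ell,C_{(a,e,+1)}-C_{(a,e,-1)}\rangle}{\Lambda}=\frac{\bar\ell_e+\langle\bar\ell,\Gamma^a_i\rangle-\langle\bar\ell,\Gamma^a_j\rangle}{\Lambda}.$$
By (D2), this number has magnitude at most $2nh/\Lambda\le n$. When $N$ is not safe, the difference still has magnitude at most $n$.

Define $\phi_{t,v}:=\sum_a\omega_a\langle\bar\ell,\Gamma^a_v\rangle$, which lies in $[-nh,nh]$. The second claim then holds with error at most $2n\Lambda\delta=1/T$. For $i=j$, both quantities being compared are zero. ∎

### D.9 Lemma C.9

The diagonal of $G$ is zero, so we need only consider an arc $e$. By (D3) we have $1/2\le w_e\le1/\mu$. Since $\mu=2\sqrt{n/T}$, we have $\epsilon/\mu=2/n\le1$ and
$$V_e\le\frac{9D\epsilon^2}\mu=72\sqrt{n^3/T}\le\frac12 .$$

Fix a trial $t$, and imagine that the tokens are drawn even when we do not explore. The observed loss is at most $n$, so
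$$\eta|\hat\ell_{t,e}|\le Y:=\sum_{a,\sigma}\frac{\epsilon\,\nu_{(a,e,\sigma)}}{r^a_e}.$$
Note that $\mathbb E'[Y]=\epsilon$. We have $\epsilon/r^a_e\le1$, and $e^z\le1+z+z^2$ for $z\le1$. So
$$\ln\mathbb E'[e^Y]=\sum_a\omega_ar^a_e\big(e^{\epsilon/r^a_e}-1\big)\le\epsilon+\epsilon^2w_e\le2\epsilon\le1 .$$
Applying the same inequality again gives $\mathbb E'[e^Y]\le1+\epsilon+\epsilon^2w_e+4\epsilon^2$.

Now $\varphi(z)\le e^{|z|}-1-|z|$, and the right-hand side increases with $|z|$. Together with $\ln z\le z-1$, this gives
$$\ln\mathbb E'\big[e^{-\eta(\hat\ell_{t,e}-\mathbb E'[\hat\ell_{t,e}])}\big]\le\mathbb E'[\varphi(\eta\hat\ell_{t,e})]\le\mathbb E'[e^Y-1-Y]\le\epsilon^2(w_e+4)\le9\epsilon^2w_e .$$
Summing over the $D$ conditionally independent trials gives the result. ∎

### D.10 Lemma C.10

With $\phi_t$ as in Lemma C.8, define
$$\alpha_i:=\sum_t(\ell_{t,ii}-\phi_{t,i})\qquad;\qquad\alpha'_j:=\sum_t\phi_{t,j}+D\,\mathbb 1[c_j>1],$$
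and let $H_{ij}:=G_{ij}+\alpha_i+\alpha'_j$. Since $\eta\|\alpha'\|_\infty\le\eta D(nh+1)\le\rho$, Lemma C.2 applies. We bound its three terms in turn.

*The first term.* Let $\bar H:=\mathbb E'[H]$. By Lemma C.8, $\bar H_{ij}$ is within $D/T$ of $\sum_t\ell_{t,ij}+D\,\mathbb 1[c_j>1]$. So by (1) and Lemma C.1,
$$\langle\bar H,W-U\rangle\ge\sum_t\langle\ell_t,W-U\rangle+D\beta-\frac{2nD}T\ge\sum_t\langle\ell_t,X-U\rangle-D\gamma n-\frac{2nD}T .$$

*The second term.* We have $|\bar H_{ij}|\le3D$ and $3\eta D=3\sqrt{n^3/T}/\Lambda\le1/2$. By Lemma C.9 and the bound $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb E'[\varphi(\eta H_{ij})]\le e^{V_{ij}-\eta\bar H_{ij}}-1+\eta\bar H_{ij}\le V_{ij}+(V_{ij}-\eta\bar H_{ij})^2\le2V_{ij}+18\eta^2D^2 .$$
By (D3) we have $\sum_ex_ew_e\le4n^2\ln n$. Since $W\le4X$, it follows that
$$\sum_{i,j}W_{ij}\,\mathbb E'[\varphi(\eta H_{ij})]\le288D\epsilon^2n^2\ln n+18\eta^2D^2n=\eta^2D\big(4608\Lambda^2n^4\ln n+18n^4\big).$$

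*The third term.* We have $8n\rho^2/k=32\eta^2D^2n=32\eta^2Dn^4$.

The second and third terms total at most $5000\eta^2D\Lambda^2n^4\ln n$. None of these bounds depends on the set-up. Averaging over the set-up and using the first claim of Lemma C.8 gives (2). ∎

### D.11 Lemma C.11

*Work per block.* Computing $X$ and drawing $M$ and $Q$ take time $O(n^2)$. The designs take expected time $\tilde O(n^4)$ by Lemma C.7. There are $\tilde O(n^4)$ tokens, and we tabulate the prefix sums of their means once per block. The update takes time $O(kn^2)=O(n^4h^2)$. As there are $T/n^3$ blocks, all of this takes expected time $\tilde O(nT)$.

*Work per trial.* By (D3), $\sum_\tau\bar\nu_\tau\le2\sum_ex_e\le2n$. We draw the total number of tokens from the Poisson distribution with mean $\sum_\tau\bar\nu_\tau$. We then draw each token, with probability proportional to $\bar\nu_\tau$, by binary search in the table. This gives independent Poisson counts in expected time $\tilde O(n)$.

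Listing the walks of the drawn tokens takes expected time $O(nh+\|y\|_1)$, which is $\tilde O(n)$. Drawing the permutation takes time $O(n\Lambda)$. Adding $\hat\ell_t$ to $G$ takes constant time per drawn token.

*Trimming.* By (2), the update of a block raises $\Psi_U$ by at most $\eta D(n+\xi)$ in expectation. The potential starts at $n\ln n$ and stays non-negative. So, by Lemma C.3, the expected total number of trimming steps is at most
$$\frac{n\ln n+\eta Tn+\eta T\xi}{0.3}.$$
Here $\eta Tn\le nT/D$ and $\eta T\xi\in O(n\ln n)$. Each step takes time $O(n^2)$, so trimming takes expected total time $O(T+n^3\ln n)$. This is $\tilde O(T)$, as $T\ge n^3$. ∎

### D.12 Theorem 4.4

Let $m:=\lfloor n/2\rfloor$, $s:=4S/m$ and $\varepsilon:=\min\{1/4,\sqrt{n/s}/8\}$. Draw a uniformly random injection $\pi:[m]\to[n]$. Given $\pi$, let all loss entries be independent Bernoulli variables, with mean $1/2-\varepsilon$ at the pairs $(i,\pi(i))$ and mean $1/2$ elsewhere.

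Let $Y_i$ be the fraction of trials on which Learner selects $(i,\pi(i))$. The expected regret against any permutation extending $\pi$ is
$$\varepsilon T\sum_{i\in[m]}(1-\mathbb E[Y_i]).$$
Let $Z_i:=Y_i$ if row $i$ is inspected at most $s$ times in total, and $Z_i:=0$ otherwise. At most $m/4$ rows are inspected more than $s$ times, so $\sum_iY_i\le m/4+\sum_iZ_i$.

Fix $i\in[m]$. Stop the game just before the number of inspections of row $i$ would exceed $s$. Then $Z_i$ is determined by $\pi$ and the stopped transcript. Compare with the null model in which every entry of row $i$ has mean $1/2$. In the null model, given the other values of $\pi$, the column $\pi(i)$ is uniform on at least $n/2$ columns and is independent of the transcript. So in that model $Z_i$ has mean at most $2/n$, and the expected number of inspections of the pair $(i,\pi(i))$ is at most $2s/n$.

Each such inspection contributes at most $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$ to the relative entropy of the null model with respect to the true one. Other inspections contribute nothing. By the chain rule and Pinsker's inequality,
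$$\mathbb E[Z_i]\le\frac2n+2\varepsilon\sqrt{s/n}\le\frac12 .$$
Hence the expected regret is at least $\varepsilon Tm/4$, which is $\Omega(\min\{nT,n^2T/\sqrt S\})$. Some fixed loss sequence has regret at least this average. ∎
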